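# Sharp trade-offs between states and nondeterminism for words of equal length

Claude

*Autonomous unpublished manuscript*

## Abstract

Kjos-Hanssen, Felix, Kim, Lamb and Takahashi lowered the Champarnaud–Pin bound for sets of binary words of length $n$, by ignoring words of other lengths and allowing two successors per state and letter. We determine how far this can go. With at most $d=o(2^{n/2})$ successors per state and letter, the number of states needed, in the worst case and for almost all sets, is

$$(1+o(1))\,\frac{2^n}{(2d-1)(n-2\log_2 d)}.$$

In particular, deterministic automata need $(1+o(1))2^n/n$ states, and the oscillation in the earlier bounds disappears. More generally, as $q/d\to\infty$, the VC-dimension of such automata with $q$ states is asymptotic to $\min\{2^n,(2d-1)q\log_2(q/d)\}$, uniformly in $n$. If moreover $d\ge2$ and $n=(q/d)^{o(1)}$, then *every* set of at most $(1-o(1))(2d-2)q\log_2(q/d)$ words of length $n$ is shattered.

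## Introduction

Let $F=\{001,010,101\}$. After reading $0$, an automaton for $F$ must accept $\{01,10\}$, and after reading $10$ it must accept $\{1\}$. A deterministic automaton whose language is exactly $F$ needs two different states for this. If only inputs of length 3 matter, one state accepting $\{1,01,10\}$ will do, since the additional accepted words $01$, $1001$, $1010$ have the wrong lengths.

This state holds $4+2$ entries of the truth table of $F$. Every positive integer is a sum of distinct powers of two, so by entering a state at several different times we can adjust its load as we please. We shall see that this is enough to meet the counting bound asymptotically.

Our automata read the alphabet $\{0,1\}$ and have one start state, any number of accept states, and no $\epsilon$-transitions. The language of $M$ is $L(M)$, the empty word is $\lambda$, and $\log$ means $\log_2$.

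**Definition 1.** A nondeterministic finite automaton (NFA) has *degree at most $d$* if each state has at most $d$ outgoing transitions with any one label. For $F\subseteq\{0,1\}^n$, let $s_d(F)$ be the least number of states of such an automaton $M$ with $L(M)\cap\{0,1\}^n=F$.

Degree at most 1 means a deterministic automaton (DFA) with a partial transition function. Making it total costs one state. Put $a_i=\min(2^i,2^{2^{n-i}}-1)$.

**Theorem 2** (Champarnaud and Pin [3]). *Every $F\subseteq\{0,1\}^n$ is the language of a DFA with at most $a_0+\dots+a_n$ states, and some $F$ requires this many.*

**Theorem 3** (Kjos-Hanssen, Felix, Kim, Lamb and Takahashi [6, Theorem 10]). *For every $F\subseteq\{0,1\}^n$ there is an NFA $M$ with $L(M)\cap\{0,1\}^n=F$ and at most $a_0+\dots+a_k$ states, where $k$ is the last index with $a_{k-1}<a_k$.*

In the proof of Theorem 3 each state plays at most two deterministic roles, so it is a bound on $s_2$. For $2^r+r<n\le 2^{r+1}+r+1$ the bound equals $2^{n-r}-O(1)$. Its ratio to $2^n/n$ therefore oscillates, with lower limit 1 and upper limit 2. The same limits hold for Theorem 2.

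With no restriction on the degree, the right order is $2^{n/2}$, by the work of Gruber and Holzer [4]. The revised version [7] of [6] lowers their upper bound to $2^{\lfloor n/2\rfloor+1}-1$ when other lengths are ignored. These automata can have degree of order $2^{n/2}$.

We find the asymptotic value of $\max_F s_d(F)$ for every degree of smaller order (Corollary 7 and Table 1). In particular, Theorem 3 can be matched asymptotically without nondeterminism. At its own degree it can be improved by a factor that oscillates between 3 and 6, and no further.

| degree $d$ | $\max_F s_d(F)$, up to a factor $1+o(1)$ |
|---|---|
| $1$ | $2^n/n$ |
| $2$ | $2^n/(3n)$ |
| $2^{o(n)}$ | $2^n/((2d-1)n)$ |
| $\lfloor 2^{\alpha n}\rfloor$, with $0<\alpha<1/2$ fixed | $2^{(1-\alpha)n}/((2-4\alpha)n)$ |

Table 1: States against degree.

These values come from a theorem on VC-dimension. We use the two dimensions of [6], with the degree as an extra parameter.

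**Definition 4.** A set $S\subseteq\{0,1\}^n$ is *$(q,d)$-shattered* if each $F\subseteq S$ equals $L(M)\cap S$ for some $M$ with at most $q$ states and degree at most $d$. Let $VC^{\mathrm{upper}}_{n,q,d}$ be the largest $m$ such that some $m$-element subset of $\{0,1\}^n$ is $(q,d)$-shattered. Let $VC^{\mathrm{lower}}_{n,q,d}$ be the largest $m\le 2^n$ such that every $m$-element subset is. Finally, put

$$C(q,d)=(2d-1)\,q\log(q/d).$$

Theorem 6 says that $VC^{\mathrm{upper}}_{n,q,d}\sim\min\{2^n,C(q,d)\}$ as $q/d\to\infty$, uniformly in $n$. For DFAs and words of unrestricted lengths, the value $(1+o(1))q\log q$ is due to Ishigami and Tani [5]. What we add in that case is that the value is reached at the first length that has enough words.

It is remarked in [6] that the order $q\log q$ also applies to the lower VC-dimension. Some restriction on $n$ is needed here: for fixed $q$ and large $n$, the pigeonhole principle gives two words that no $q$-state automaton separates. We prove such a statement for degree 2 and $n\le q^{1/18}$. For all $d\ge2$, when $q/d\to\infty$ and $n=(q/d)^{o(1)}$, we show that the two dimensions differ asymptotically by a factor of at most $(2d-1)/(2d-2)$ (Corollary 10).

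**Connection to circuit synthesis.** Our lower bounds on size use Shannon's counting method [11]. Our constructions use Lupanov's idea [10] of cutting a truth table into short blocks and preparing all possible contents of a block in advance. The sharing of suffixes in Lemma 2 comes from [4]. Theorem 8 is an analogue for automata of the circuit bounds for partial Boolean functions of Sholomov [12] and Andreev [1]. It uses universal hashing [2] and universal families of sets [8]. We also recall bounds of order $2^n/n$ for deterministic automata in the work of Kuz'min [9], which we have not been able to consult.

## Counting automata

A state has room for $2d$ transitions, but on average one of them is spent on making the states reachable. This explains the coefficient $2d-1$.

**Lemma 1.** For $1\le d\le q$, the automata with at most $q$ states and degree at most $d$ accept at most $2^{C(q,d)+12dq}$ languages. The automata with at most $T$ transitions accept at most $2^{T\log T+O(T)}$ languages.

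*Proof.* Delete unreachable states, leaving $p\le q$ states. Choose an ordered spanning tree directed away from the start state, and number the states in preorder. There are at most $4^p$ shapes for the tree, $2^p$ ways to label its edges, and $2^p$ sets of accept states.

Suppose that at most $T$ transitions lie outside the tree, where $1\le T\le 2q^2$. They can be chosen in at most $\sum_{i\le T}\binom{2q^2}{i}\le(8q^2/T)^T$ ways. Summing over $p$, the number of languages is at most

$$2\cdot16^q\,(8q^2/T)^T.\tag{1}$$

For degree at most $d$ we may take $T=(2d-1)q+1$, which lies between $dq$ and $2dq$. The logarithm of (1) is then at most

$$1+4q+T(\log(q/d)+3)\le C(q,d)+12dq.$$

For the second statement, take $q=T+1$ in (1). □

## Combining Lupanov and Champarnaud–Pin

To meet Lemma 1, nearly every transition outside a spanning tree should carry about $\log(q/d)$ bits of the set to be accepted. These transitions will lead into a small shared part of the automaton.

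**Definition 5.** The *language of a state* is the set of words accepted when the automaton is started in that state. A *dictionary* is a DFA with no designated start state.

**Lemma 2.** Let $\mathcal A$ be a family of nonempty subsets of $\{0,1\}^{\le\rho}$, and let $g\ge0$. There is a dictionary with at most $2^{g+\rho+1}(|\mathcal A|+1)$ states that has a state with language $Az$ for every $A\in\mathcal A$ and $z\in\{0,1\}^g$.

*Proof.* The states are the nonempty sets $u^{-1}(Az)=\{v:uv\in Az\}$. On the letter $a$, the state $X$ goes to $a^{-1}X$ if this set is nonempty. It accepts if $\lambda\in X$. Thus the language of $X$ is $X$.

The words $u$ with $|u|\le\rho$ give at most $2^{g+\rho+1}|\mathcal A|$ states. If $|u|>\rho$, then $u^{-1}(Az)$ consists of suffixes of $z$ whose lengths differ by at most $\rho$. Such a set is determined by its longest member and a subset of $\{1,\dots,\rho\}$. This gives at most $2^{g+1}2^\rho$ further states. □

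The next lemma builds a small tree in which every spare transition carries $t$ bits. As in the opening example, the tree handles words of several lengths.

**Lemma 3.** Let $c,h,t\ge1$ and $g\ge0$ be integers with $2^h\mid t$. Define $\mu$, a set $R$ of nonnegative integers, and a set $W$ of words by

$$\mu=t\big((2c-1)(2^h-1)+1\big)=\sum_{r\in R}2^r,\qquad W=\bigcup_{r\in R}\{0,1\}^r .$$

There is a dictionary with at most $\mu^22^{g+t+1}$ states having the following property. For every $G\subseteq W\{0,1\}^g$, one can add $2^h-1$ states, each with at most $c2^g$ outgoing transitions per letter, so that one of them has language $G$. The transitions out of dictionary states are not changed.

*Proof.* Give $c-1$ *slots* to each word $y$ with $1\le|y|<h$, and $c$ slots to each word of length $h$. The number of slots is

$$(c-1)(2^h-2)+c2^h=\mu/t.$$

Write $y_\sigma$ for the word that owns the slot $\sigma$.

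We first partition $W$ into blocks $B_\sigma$ of size $t$, such that all words in $B_\sigma$ begin with $y_\sigma$. Since $2^h\mid\mu$, every $r\in R$ is at least $h$. Sorting the words of $W$ by their first $h$ letters therefore gives $2^h$ classes of size $\mu/2^h$. Let a slot owned by $y$ request $t2^{|y|-h}$ words, an integer, from each of the $2^{h-|y|}$ classes that extend $y$. By symmetry all classes receive the same number of requests, and the total number is $\mu$. So the requests can be met exactly.

Let $\mathcal A$ consist of the nonempty subsets of the sets $y_\sigma^{-1}B_\sigma$, and apply Lemma 2 with $\rho=\max R$. Since $2^\rho\le\mu$ and $|\mathcal A|+1\le\mu2^t$, the dictionary has the stated size. It does not depend on $G$.

Given $G$, add nonaccepting states $x_y$ for $|y|<h$, with a transition labeled $a$ from $x_y$ to $x_{ya}$ whenever $|ya|<h$. For each slot $\sigma$ and each $z\in\{0,1\}^g$, put

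$$A_{\sigma,z}=\{v: y_\sigma v\in B_\sigma\text{ and }y_\sigma vz\in G\}.$$

If this set is nonempty, write $y_\sigma=ya$ and add a transition labeled $a$ from $x_y$ to the dictionary state with language $A_{\sigma,z}z$.

The number of transitions per new state and letter is at most $\max\{1+(c-1)2^g,\ c2^g\}=c2^g$. The language of $x_\lambda$ is $\bigcup_{\sigma,z}y_\sigma A_{\sigma,z}z=G$. □

**Theorem 6** (Main theorem). *Let $\varepsilon>0$. If $q/d$ is sufficiently large in terms of $\varepsilon$ alone, then for every $n\ge0$,*

$$\min\{2^n,(1-\varepsilon)C(q,d)\}\le VC^{\mathrm{upper}}_{n,q,d}\le\min\{2^n,(1+\varepsilon)C(q,d)\}.$$

*Proof.* We may assume $\varepsilon\le1/2$. Write $C=C(q,d)$ and $\ell=\log(q/d)$. All asymptotic notation in this proof refers to $\ell\to\infty$ and is uniform in $d$. Note that $q\ge2^\ell$ and $C\ge dq\ell$. The upper bound follows from Lemma 1, since $12dq\le12C/\ell$.

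For the lower bound we first prove the following claim.

> If $m$ is an integer with $C/4\le m\le(1-\varepsilon)C+1$, and $n=\lceil\log m\rceil$, then some $S\subseteq\{0,1\}^n$ with $|S|\ge m$ is $(q-1,d)$-shattered.

*Parameters.* Let $h=\lfloor\frac12\log\ell\rfloor$, and let $t$ be the largest multiple of $2^h$ not exceeding $\ell-\sqrt\ell$. Let $g\ge0$ be least with $d/2^g\le\ell$, and let $c=\lfloor d/2^g\rfloor$. Then $c2^g\le d$.

If $g=0$, then $c=d$. Otherwise $2^g<2d/\ell$, and $2^g(2c-1)\ge2d-3\cdot2^g\ge 2d(1-3/\ell)$. In both cases

$$2^g(2c-1)\,t\ge(1-o(1))\,C/q.\tag{2}$$

Take $\mu$ and $R$ from Lemma 3. We have $\mu\le2c2^ht\le2\ell^{5/2}$, so $|R|=O(\log\ell)=o(2^h)$. Also $2^g\mu\le2d\ell^{3/2}<m$, so $g+r<n$ for every $r\in R$.

*The set $S$.* Let $J=\lceil m/(2^g\mu)\rceil$. Form a list containing $J$ copies of the number $2^{g+r}$ for each $r\in R$, in nonincreasing order. Starting at $0^n$, cut off consecutive lexicographic intervals of $\{0,1\}^n$ with these sizes, until the list or $\{0,1\}^n$ is exhausted.

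Each interval starts at a multiple of its size, and its size divides $2^n$. Hence the $j$th interval of size $2^{g+r}$, if present, has the form $u_{j,r}\{0,1\}^{g+r}$ with $u_{j,r}$ nonempty. Let $S$ be the union of the intervals. Then $|S|=\min\{2^n,J2^g\mu\}\ge m$.

*The automaton.* Let $F\subseteq S$. For $1\le j\le J$ put

$$G_j=\bigcup_r\,\{v:u_{j,r}v\in F\}\subseteq W\{0,1\}^g,$$

where $r$ ranges over those values for which $u_{j,r}$ is defined. Apply Lemma 3 to each $G_j$, always with the same dictionary, to get a state $x^{(j)}$ with language $G_j$.

The words $u_{j,r}$ form a prefix-free set. Add a deterministic tree whose states are their proper prefixes, all nonaccepting, with start state $\lambda$. Let the transition that completes $u_{j,r}$ lead to $x^{(j)}$.

The resulting automaton has degree at most $d$. A word $u_{j,r}v$ of length $n$ is accepted exactly when $v\in G_j$. The members of $G_j$ of length $g+r$ come only from the prefix $u_{j,r}$, so this happens exactly when $u_{j,r}v\in F$.

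*The number of states.* The dictionary has at most

$$\mu^22^{g+t+1}\le8\ell^52^{-\sqrt\ell}q=o(q)$$

states. Since $S$ is a lexicographic initial segment, every state of the prefix tree has two outgoing transitions, except possibly the prefixes of the last word of $S$. The prefix tree therefore has at most $J|R|+n$ states, and $n=O(\log q)=o(q)$. By (2), the total is at most

$$J(2^h-1+|R|)+o(q)\le(1+o(1))\frac{m}{2^g(2c-1)t}+o(q)\le(1-\varepsilon+o(1))q.$$

This is at most $q-1$ for large $\ell$, which proves the claim.

*Other lengths.* Let $m_0=\lceil(1-\varepsilon)C\rceil$ and $n_0=\lceil\log m_0\rceil$. For $n=n_0$, the claim with $m=m_0$ gives the required set $S$.

For $n>n_0$, add a new start state with a loop labeled 0 and a transition labeled 1 to the old start state. This shows that $0^{n-n_0-1}1S$ is $(q,d)$-shattered.

For $n<n_0$, the claim with $m=2^{n_0-1}$ shows that all of $\{0,1\}^{n_0-1}$ is shattered. Given $F\subseteq\{0,1\}^n$, put $i=n_0-1-n$ and take an automaton for $F0^i$. As in [7, Theorem 21], let the new accept states be the states whose language contains $0^i$. Among words of length $n$, the new automaton accepts exactly $F$. □

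**Corollary 7.** *Let $n\to\infty$ and $1\le d=o(2^{n/2})$. Then*

$$\max_{F\subseteq\{0,1\}^n}s_d(F)=(1+o(1))\frac{2^n}{(2d-1)(n-2\log d)},$$

*and $s_d(F)$ has this asymptotic value for all but a vanishing fraction of the sets $F\subseteq\{0,1\}^n$.*

*Proof.* Put $k=n-2\log d$, which tends to infinity. Fix $\gamma>0$ and let $q=\lfloor\gamma2^n/((2d-1)k)\rfloor$. Then $q/d=\Theta(2^k/k)$, so $\log(q/d)\sim k$ and $C(q,d)=(\gamma+o(1))2^n$.

If $\gamma>1$, Theorem 6 shows that $\{0,1\}^n$ is $(q,d)$-shattered for large $n$. If $\gamma<1$, Lemma 1 shows that at most $2^{(\gamma+o(1))2^n}$ of the $2^{2^n}$ sets $F$ have $s_d(F)\le q$. □

**Remark 1.** Conjecture 1 of [6] asserts that the upper VC-dimension is nondecreasing in the word length. By Theorem 6, its analogue for degree $d=o(q)$ holds up to a factor $1+o(1)$, uniformly over all pairs of lengths. We make no claim about exact monotonicity.

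## Shattering all sets of words

In Theorem 6 we were free to choose the set $S$. The prefix tree of an arbitrary set may be unbalanced and may have long stretches without branching. For $d\ge2$ we can supply the branching by nondeterminism, at an average cost of one more transition per state.

**Theorem 8.** *Let $d\ge2$ and $1\le t\le n$ be integers, and let $F\subseteq S\subseteq\{0,1\}^n$ with $|S|=m$. There is an automaton $M$ of degree at most $d$ with $L(M)\cap S=F$ that has at most*

$$\Big(1+O\big(\tfrac1n\big)\Big)\frac{m}{(2d-2)t}+O(n^{16}d\,2^t)$$

*states. The implied constants are absolute.*

*Proof.* We may assume that $F\neq\emptyset$. We may also assume that $n$ exceeds an absolute constant, since the prefix tree of $F$ has fewer than $2^{n+1}$ states. Put

$$H=dn^4,\qquad p=dn^6,\qquad D=\lceil\log(8n^4)\rceil<n.$$

*Step 1: clusters.* The *head* of $w\in S$ is its shortest prefix $u$ such that $|u|\ge D$ and at most $H$ words of $S$ begin with $u$. Heads have length less than $n$ and form a prefix-free set. The words of $S$ with a given head form a *cluster*.

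If a head is longer than $D$, deleting its last letter gives a prefix of more than $H$ words of $S$. There are at most $m/H$ such prefixes of each length. So the number $K$ of clusters satisfies

$$K\le2^D+\frac{2nm}{H}\le16n^4+\frac{2m}{dn^3}.\tag{3}$$

*Step 2: hash functions.* Consider maps

$$\theta(w)=\sum_{j=1}^n\gamma_jw_j \bmod p,$$

with values in $\{0,\dots,p-1\}$. Say that $\theta$ *isolates* $w\in S$ if no other word of its cluster has the same value. For independent uniform coefficients $\gamma_j$, two distinct words collide with probability $1/p$. Thus $w$ fails to be isolated with probability at most $H/p=n^{-2}$.

Fix such a map $\theta_0$ that isolates all but at most $m/n^2$ words of $S$, and call the isolated words *good*. Since $2^nn^{-2n}<1$, we can also fix $\theta_1,\dots,\theta_n$ so that every word of $S$ is isolated by one of them. Let $\gamma_{i,j}$ be the coefficients of $\theta_i$.

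*Step 3: the dictionary.* Intervals below are intervals of integers. There is a family $\mathcal U$ of $O(2^tn^8)$ sets with the following property: whenever $1\le b\le n^6$ and $X'\subseteq X\subseteq[0,b)$ with $|X|\le t$, some $A\in\mathcal U$ satisfies $A\subseteq[0,b)$ and $A\cap X=X'$.

Indeed, there are at most $(2n^6+1)^t$ pairs $(X,X')$, and a uniformly random subset of $[0,n^6)$ meets $X$ in exactly $X'$ with probability at least $2^{-t}$. By the union bound, $O(2^tt\log n)$ subsets serve all pairs. Let $\mathcal U$ consist of their intersections with the intervals $[0,b)$. The case $b=1$ shows that $\{0\}\in\mathcal U$.

The dictionary has states $(i,j,x,A)$ with $0\le i,j\le n$, $x\in\mathbb Z/p\mathbb Z$ and $A\in\mathcal U$. For $j<n$, the letter $a$ takes this state to $(i,j+1,x+a\gamma_{i,j+1},A)$. The state accepts if $j=n$ and $x\in A$. The dictionary has $O(n^{16}d2^t)$ states.

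For a word $y$ with $1\le|y|\le n$, a *test at $y$* is a triple $(i,\alpha,A)$ with $0\le i\le n$, $\alpha\in\mathbb Z/p\mathbb Z$ and $A\in\mathcal U$. A word $w$ of length $n$ *passes* the test if it begins with $y$ and $\theta_i(w)\in\alpha+A$ modulo $p$. Thus $yv$ passes exactly when $v$ is in the language of the dictionary state

$$\Big(i,\ |y|,\ \sum_{j\le|y|}\gamma_{i,j}y_j-\alpha,\ A\Big).\tag{4}$$

Suppose that $y$ properly extends a head and that $I\subseteq[0,p)$ is an interval. Let

$$P(y,I)=\{w\in S: w\text{ begins with }y,\ \theta_0(w)\in I\},$$

and let $\nu(y,I)$ be the number of distinct values of $\theta_0$ on this set. We say that some tests at $y$ *serve* $P(y,I)$ if the words of $S$ that pass at least one of them are exactly the good words in $F\cap P(y,I)$.

We claim that at most $\nu(y,I)/t+d+1$ tests are needed for this. Cut $I$ into pieces from left to right, ending a piece as soon as it has length $n^6$ or contains $t$ of these values. Since $p/n^6=d$, the number of pieces is at most the stated bound.

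For a piece $[\alpha,\alpha+b)$, choose $A\in\mathcal U$ with $A\subseteq[0,b)$ so that, of the values taken by $\theta_0$ on $P(y,I)$ in this piece, $\alpha+A$ contains exactly those belonging to good words of $F$. Use the test $(0,\alpha,A)$. A good word shares its value with no other word of its cluster, so these tests serve $P(y,I)$.

*Step 4: balancing the two letters.* A state can carry $d$ tests on each letter, so we want about as many tests at $y0$ as at $y1$. Treat each cluster as follows. We maintain a word $y$ and an integer $k$ such that the part of the cluster not yet served is $P(y,[0,k))$. Initially $y$ is the head and $k=p$. While $|y|<n$, do the following.

1. Name the two letters $a,\bar a$ so that $\nu_y:=\nu(y\bar a,[0,k))\le\nu(ya,[0,k))$.
2. Choose $k'$ with $0\le k'\le k$ and $\nu(ya,[k',k))=\nu_y$.
3. Serve $P(y\bar a,[0,k))$ and $P(ya,[k',k))$.
4. Replace $(y,k)$ by $(ya,k')$.

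A round uses at most $\nu_y/t+d+1$ tests at each of $y0$ and $y1$, and removes at least $2\nu_y$ words from the unserved part. Hence $\sum_y\nu_y\le m/2$, where the sum is over all rounds in all clusters. The process ends at a word of length $n$, which we call the *last word* of the cluster, although it need not belong to $S$. No other word of the cluster can remain unserved.

Call a word of $F$ *exceptional* if it is a last word or is not good. There are at most $K+m/n^2$ exceptional words. For each such word $w$, choose $\theta_i$ isolating it. Add the test $(i,\theta_i(w),\{0\})$ at the prefix of $w$ that is one letter longer than its head. The only word of $S$ that passes this test is $w$.

Now a word of $S$ passes one of our tests if and only if it belongs to $F$.

Let $Y$ be the set of proper prefixes of the last words, so $|Y|\le nK$. Every test is at a word $ya$ with $y\in Y$. For $y\in Y$, let $\sigma_y$ be the least nonnegative integer such that there are at most $d\sigma_y$ tests at each of $y0$ and $y1$. Then $\sigma_y=0$ for $|y|<D$, and always $\sigma_y\le\lceil(2H+d+1)/d\rceil\le4n^4$. Summing the numbers of tests and allowing for rounding gives

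$$\sum_{y\in Y}\sigma_y\le\frac{m}{2dt}+\frac{m}{dn^2}+3nK.\tag{5}$$

*Step 5: the automaton.* Put $N_y=0$ for $y\notin Y$. For $y\in Y$ define, from longer words to shorter ones,

$$N_y=\sigma_y+\Big\lceil\frac{\max(N_{y0},N_{y1})}{d}\Big\rceil.\tag{6}$$

Since $d\ge2$, induction gives $N_y\le8n^4\le2^D$ for all $y$. Since $\sigma_y=0$ for $|y|<D$, a second induction gives $N_y\le2^{|y|}$ for $|y|\le D$. There is at least one test, so $N_\lambda=1$.

Add to the dictionary $N_y$ nonaccepting states for each $y\in Y$, called the *copies* of $y$. The copy of $\lambda$ is the start state.

- Use $\sigma_y$ copies of $y$ for the tests. For each test at $ya$, one of them gets a transition labeled $a$ to the state (4).
- Use the other copies of $y$ to give each copy of $ya$ one incoming transition labeled $a$, for $a=0,1$.

By the definition of $\sigma_y$ and by (6), both assignments can be made with at most $d$ transitions per state and letter. Each copy of $y$ is reached by the word $y$ and by no other word. So a word of length $n$ is accepted exactly when it passes a test, and $L(M)\cap S=F$.

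Finally, (6) gives $\sum N_y\le\sum\sigma_y+|Y|+\frac1d\sum N_y$. By (3) and (5),

$$\sum_yN_y\le\frac d{d-1}\Big(\frac m{2dt}+\frac m{dn^2}+4nK\Big)=\frac m{(2d-2)t}+O\Big(\frac m{dn^2}+n^5\Big).$$

Since $t\le n$, adding the size of the dictionary gives the stated bound. □

**Theorem 9.** *There is an absolute constant $\kappa$ such that for all $n\ge1$, $d\ge2$ and $q\ge2dn^{17}$,*

$$VC^{\mathrm{lower}}_{n,q,d}\ge\min\Big\{2^n,\ \Big(1-\frac\kappa n\Big)(2d-2)\,q\,\Big\lfloor\log\frac q{dn^{17}}\Big\rfloor\Big\}.$$

*Proof.* Let $t=\lfloor\log(q/(dn^{17}))\rfloor\ge1$. If $t>n$, then $q\ge2^{n+1}$, and prefix trees shatter $\{0,1\}^n$. If $n\le\kappa$ there is nothing to prove. Otherwise, for any set of at most $\lceil(1-\kappa/n)(2d-2)qt\rceil$ words, Theorem 8 uses at most $(1-\kappa/n)q+O(q/n)$ states. The implied constant does not depend on $\kappa$, so this is at most $q$ for a suitable $\kappa$. □

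**Corollary 10.** *Suppose that $q/d\to\infty$ and $n\ge1$.*

1. *If $d=2$ and $n\le q^{1/18}$, then $VC^{\mathrm{lower}}_{n,q,d}=\Theta(\min\{2^n,q\log q\})$.*
2. *If $d\ge2$ and $\log n=o(\log(q/d))$, then*
$$VC^{\mathrm{lower}}_{n,q,d}\ge\Big(\frac{2d-2}{2d-1}-o(1)\Big)VC^{\mathrm{upper}}_{n,q,d}.$$
*If in addition $d\to\infty$, the two dimensions are asymptotically equal.*

*Proof.* When $2^{n+1}\le q$, both dimensions equal $2^n$. In the remaining case $n\to\infty$, and we compare Theorem 9 with Theorem 6. □

Gruber and Holzer [4] showed that almost all subsets of $\{0,1\}^n$, regarded as exact languages, need $\Theta(2^n/n)$ transitions. In our setting we get the leading constant, and $\{0,1\}^n$ can be replaced by any set of superpolynomially many words.

**Corollary 11.** *Let $S\subseteq\{0,1\}^n$ have $m$ elements, where $m\to\infty$ and $\log n=o(\log m)$. Every $F\subseteq S$ equals $L(M)\cap S$ for an NFA $M$ with at most $(1+o(1))m/\log m$ transitions. Almost every $F\subseteq S$ requires $(1-o(1))m/\log m$ transitions, whatever the degree.*

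*Proof.* Note that $n\ge\log m$. Apply Theorem 8 with $d=n$ and $t=\lfloor\log(m/n^{20})\rfloor\sim\log m$. Each state has at most $2n$ transitions, so there are at most $(1+O(1/n))m/t+O(m/n^2)$ in all.

Conversely, for fixed $0<\gamma<1$, Lemma 1 shows that automata with at most $\gamma m/\log m$ transitions produce at most $2^{(\gamma+o(1))m}$ subsets of $S$. □

**Remark 2.** Our results leave two questions open. We do not know whether $2d-2$ can be replaced by $2d-1$ in Theorem 9, and that theorem says nothing about DFAs. Also, since Theorem 6 requires $q/d\to\infty$, it does not determine the constant in front of $2^{n/2}$ for automata of unrestricted degree.
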